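\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{\Alph{lem}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\name}[1]{\textsc{(#1)}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ls}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\op}{\mathrm{op}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{A Sharp Threshold for Global Memory Formation by STDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike-timing-dependent plasticity (STDP) can record an oscillating input as a
plane of rotation in the connectivity of a recurrent network. For a linear
network with a delayed STDP rule, Yoon and Kim proved that such a memory state
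exists and examined its stability numerically. In this work, we determine when
slow plasticity actually reaches it. For circular inputs of frequency $\omega$,
which include orthonormal memories with uniform sampling times, every solution
converges to a memory state if a single learning gain is below
$(1+\omega^2)^2/\omega^3$. The initial data are arbitrary, and the required
slowness does not depend on the size of the network. The constant is optimal.
Above it, every network with at least four neurons has a solution whose weights
never settle and whose activity keeps a fixed positive distance from the memory
plane. We also prove global convergence for arbitrary memories and sampling
times in explicit smaller ranges of the parameters.
\end{abstract}

\section*{Introduction}

Under STDP, a synapse is strengthened or weakened according to which of its two
neurons fires first \cite{bi,kempter}. Susman, Brenner and Barak \cite{susman}
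proposed that this rule stores a planar stimulus in the anti-symmetric part of
the connectivity. Yoon and Kim \cite{yk} turned the proposal into a delay
differential system and applied it to images and sentences \cite{yk2}. Their
main theorem \cite[Theorem 1]{yk} provides a periodic solution that lies in a
\emph{memory plane} and has constant connectivity. It does not say whether
learning approaches this solution. Their evidence on that point is a numerical
Lyapunov exponent, which concerns small perturbations and is positive for some
parameters.

Convergence has been studied for several related models. Slow learning under
periodic input is reduced by averaging in \cite{gfb,gw}, and \cite{gw} analyzes
the resulting equilibria of linear networks in a weakly connected regime.
Centorrino, Bullo and Russo \cite{cbr} give sufficient conditions for
contraction under Hebbian rules without delay. Aceituno \cite{aceituno} derives
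self-consistency equations for circulant weights learned by STDP. Reich et al.\
\cite{reich} compute the learned weights of a neural field whose input dominates
the recurrent signal. These results do not locate the point at which recurrent
feedback destroys storage, and we know of no convergence theorem for the system
of \cite{yk}.

In this work, we strengthen the existence theorem of \cite{yk} to convergence
from every initial condition. For slow plasticity and circular input, we find
the exact gain at which this property is lost. Below that gain the recurrent
weights need not be small, and several memory states may coexist, so a
contraction argument cannot cover the whole range. We first prove attraction to
an invariant set and then analyze the motion on it. This order of argument is
familiar, and is used for a Hebbian/anti-Hebbian network in \cite{lipshutz}. The
new ingredient is a Lyapunov function for the synapses leaving the memory plane
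that remains valid all the way to the linear instability.

\section*{Model Setups}

\subsection*{Linear Firing-Rate Network with Delayed STDP}

Write $\bb x\wedge\bb y=\bb x\bb y^\top-\bb y\bb x^\top$ and
$\bb x_\tau(t)=\bb x(t-\tau)$. The storage phase of \cite{yk} is
\begin{equation}\label{system}
\boxed{\;
\dot{\bb x}=-\bb x+\bb W\bb x+\bb b(t),\qquad
\dot{\bb W}=-\gamma\bb W+\rho\,\bb x\wedge\bb x_\tau,\;}
\end{equation}
where $\bb x\in\RR^N$ and $\gamma,\rho,\tau>0$. The initial data are any
continuous history of $\bb x$ on $[-\tau,0]$ and any real matrix $\bb W(0)$.
Memory representations $\bb m_1,\dots,\bb m_n$ with sampling times $\xi_j$ enter
through
\begin{equation}\label{input}
\bb b(t)=\sum_{j=1}^n\sin(\omega t-\xi_j)\,\bb m_j
=\cos\omega t\,\bb u+\sin\omega t\,\bb v,\qquad \omega>0,
\end{equation}
where $\bb u=-\sum_j\sin\xi_j\,\bb m_j$ and $\bb v=\sum_j\cos\xi_j\,\bb m_j$.
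We assume that $\bb u$ and $\bb v$ are independent, and their span $S$ is the
memory plane. Let $\bb Q$ be the orthogonal projection onto $S^\perp$. Let
$\bb J$ vanish on $S^\perp$ and rotate $S$ by a right angle in the orientation
of $(\bb u,\bb v)$. Norms and inner products of matrices are Frobenius unless
marked $\op$, and $\dagger$ is the conjugate transpose.

Put $R=\max_t\norm{\bb b(t)}$. We call the input \emph{circular} if
$\bb u\perp\bb v$ and $\norm{\bb u}=\norm{\bb v}$. Orthonormal memories with
$n\ge2$ and $\xi_j=\xi_1+(j-1)\pi/n$ give a circular input with $R^2=n/2$,
because $\sum_j e^{2i\xi_j}=0$. This is the optimal sampling of
\cite[Theorem 3]{yk}.

\subsection*{Memory States and the Learning Gain}

Define
\[
\varrho=\frac\rho\gamma,\qquad \kappa=\varrho\sin\omega\tau,\qquad
K=\kappa R^2,\qquad \lambda_c=\omega+\frac1\omega,\qquad
\boxed{\;K_c=\frac{(1+\omega^2)^2}{\omega^3}.\;}
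\]
We call $K$ the \emph{learning gain}. Slow plasticity means that $\gamma$ is
small while $\varrho$ is fixed.

If the connectivity is frozen at an anti-symmetric matrix $\bb A$, the periodic
response of the network is
\[
\bb x_{\bb A}(t)=\re(\hat{\bb x}e^{i\omega t}),\qquad
\hat{\bb x}=(1+i\omega-\bb A)^{-1}(\bb u-i\bb v).
\]
The inverse has operator norm at most one. Also $\norm{\bb x_{\bb A}(t)}\le R$,
since $e^{t\bb A}$ is orthogonal. The STDP term generated by this response does
not depend on time:
\begin{equation}\label{G}
\bb G(\bb A):=\varrho\,\bb x_{\bb A}(t)\wedge\bb x_{\bb A}(t-\tau)
=\frac{i\kappa}2\bigl(\hat{\bb x}\hat{\bb x}^\dagger
-\overline{\hat{\bb x}}\hat{\bb x}^\top\bigr).
\end{equation}
Splitting $\bb b$ into its two counter-rotating circular parts gives
$\bb G(\lambda\bb J)-\lambda\bb J=f(\lambda)\bb J$, where
\[
f(\lambda)=-\lambda+\frac{\kappa}{4}\left(
\frac{\norm{\bb u-\bb J\bb v}^2}{1+(\omega-\lambda)^2}
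-\frac{\norm{\bb u+\bb J\bb v}^2}{1+(\omega+\lambda)^2}\right).
\]
Clearing denominators gives a quintic, so $f$ has between one and five real
zeros. Each zero yields a solution $(\bb x_{\lambda\bb J}(t),\lambda\bb J)$ of
Eq.~(\ref{system}), which we call a \emph{memory state}. These are the solutions
found in \cite[Theorem 1]{yk}. For a circular input, $f(\lambda)=0$ reads
\begin{equation}\label{cubic}
\lambda\bigl(1+(\lambda-\omega)^2\bigr)=K.
\end{equation}
A solution \emph{converges to a memory state} if $\bb W(t)\to\lambda\bb J$ and
$\bb x(t)-\bb x_{\lambda\bb J}(t)\to\bb 0$ for some zero $\lambda$ of $f$.

\section*{Global Learning by STDP}

Our main result identifies $K_c$ as the boundary of global convergence.

\begin{thm}\label{main}
\name{Sharp Threshold for Memory Formation}
Fix $\omega,\tau,\varrho,R>0$ with $K\ne K_c$. There is $\gamma_0>0$, depending
only on these four numbers, such that the following holds for
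$0<\gamma<\gamma_0$ and every circular input of amplitude $R$.
\begin{enumerate}
\item[(i)] If $K<K_c$, then for every $N$, every solution of Eq.~(\ref{system})
converges to a memory state. This remains true if $\bb u$ and $\bb v$ are each
moved within $S$ by at most $\eta_0$, where $\eta_0>0$ depends only on the same
four numbers.
\item[(ii)] If $K>K_c$ and $N\ge3$, the memory state with the largest $\lambda$
is linearly unstable. If moreover $N\ge4$, there is a solution for which the
distance from $\bb x(t)$ to $S$ is a positive constant and $\bb W(t)$ has no
limit.
\end{enumerate}
\end{thm}

For $\omega^2\le3$, Eq.~(\ref{cubic}) has only one real root, so under a
circular input all solutions in (i) have the same limit. For $\omega^2>3$ it can
have three roots, and (i) covers this case as well.

The theorem also gives the number of memories that one group can contain. Take
$n$ orthonormal memories with uniform sampling, $N\ge4$ and
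$\sin\omega\tau>0$. Under slow plasticity, storage succeeds from all initial
data if $n<n_c$ and fails from some initial data if $n>n_c$, where
\[
n_c=\frac{2\gamma(1+\omega^2)^2}{\rho\,\omega^3\sin\omega\tau}.
\]

The next theorem places no condition on the shape of the input.

\begin{thm}\label{general}
\name{Convergence for Arbitrary Memories}
Under the input (\ref{input}), every solution of Eq.~(\ref{system}) converges to
a memory state in each of the following cases.
\begin{enumerate}
\item[(i)] $2\rho R^2<\gamma$. The memory state is then unique.
\item[(ii)] $K<\lambda_c$ and $\gamma<\gamma_0$, where $\gamma_0>0$ depends only
on $\omega,\tau,\varrho,R$.
\end{enumerate}
\end{thm}

Part (ii) includes all negative gains. Since $K_c=(1+\omega^{-2})\lambda_c$,
Theorem~\ref{main} shows that its bound cannot be raised by more than the factor
$1+\omega^{-2}$.

\section*{Attraction to the Memory Plane}

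This section describes the steps behind the two theorems. Write
$\ls{g}=\limsup_{t\to\infty}\norm{g(t)}$, and let $\bb A(t)$ be the
anti-symmetric part of $\bb W(t)$. In the next two lemmas, $C$ and $\gamma_1$
depend only on $\omega,\tau,\varrho$ and an upper bound for $R$.

\begin{lem}\label{slow}
Every solution of Eq.~(\ref{system}) exists for all $t\ge0$, is bounded, and
satisfies $\bb W-\bb A\to\bb 0$ and $\ls{\bb x}\le R$. If $\gamma\le1$, then
\begin{equation}\label{sloweq}
\dot{\bb A}=\gamma\bigl(-\bb A+\bb G(\bb A)+\bD(t)\bigr),
\end{equation}
where
\[
\ls{\dot{\bb A}}\le C\gamma,\qquad
\ls{\bD}+\ls{\bb x(t)-\bb x_{\bb A(t)}(t)}\le C\ls{\dot{\bb A}},\qquad
\ls{\bb Q\bD}+\ls{\bb Q\dot{\bb A}}\le C\gamma\ls{\bb Q\bb A}.
\]
\end{lem}

The matrix $\bb Q\bb A$ collects the synapses that lead out of the memory plane.
The error in its equation is proportional to $\bb Q\bb A$ itself, which is why
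we obtain exact convergence at positive $\gamma$.

\begin{lem}\label{plane}
There is $\gamma_1>0$ such that, for $\gamma<\gamma_1$, every solution with
$\bb Q\bb A(t)\to\bb 0$ converges to a memory state.
\end{lem}

It remains to make $\bb Q\bb A$ decay. For $K<\lambda_c$, its norm is a Lyapunov
function. To reach $K_c$, we weigh this norm against the strength
$w=\frac12\langle\bb A,\bb J\rangle$ of the stored rotation. For $\omega\ge1$
the function we use is
\[
\frac{\norm{\bb Q\bb A}}{\lambda_c+2w}.
\]
For $0\le K<K_c$ and $\bD=\bb 0$, it decays at rate at least
$\frac\gamma3(1-K/K_c)$ on an absorbing set. Lemma~\ref{lyap} in Appendix B3
states this precisely and gives the corresponding function for $\omega<1$. The
instability above $K_c$ is proved in Appendix C.

\section*{Discussion}

The threshold can be compared with the simulations in \cite[Fig.~3]{yk}. With
five unit memories, $\omega=3/2$ and $\omega\tau=\pi/2$, the unstable region
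reported there is roughly $\gamma\le0.7\rho$. It grows with $n$ and hardly
depends on $N$. For orthonormal memories and uniform sampling,
Theorem~\ref{main} places the boundary for slow plasticity at
$\gamma/\rho=135/169\approx0.80$. This ratio is proportional to $n$ and
independent of $N$. The simulations use $\gamma\ge0.1$, so the two values need
not coincide.

The failure of storage cannot be seen inside the memory plane. For $N=2$,
Lemma~\ref{plane} gives convergence under slow plasticity at every gain. In a
larger network, a stored rotation faster than $\lambda_c$ excites an oscillation
perpendicular to $S$, at a frequency slightly above that of the input.

Some questions remain open. We have not computed $\gamma_0$ or treated $K=K_c$.
For fast plasticity, and for inputs far from circular, our conditions are
sufficient but we do not know the exact boundary of global convergence.

\subsection*{Appendix A: Derivation of the Slow Learning Equation}

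We prove Lemma~\ref{slow}. Throughout the appendices we use a standard
comparison fact: if $y\ge0$ and $\dot y\le-ay+g$ for large $t$, with $a>0$, then
$\ls{y}\le\ls{g}/a$.

The symmetric part of $\bb W$ is
$\boldsymbol\Sigma(t)=e^{-\gamma t}\boldsymbol\Sigma(0)$. Since
$\bb x^\top\bb A\bb x=0$,
\[
\tfrac{\dd}{\dd t}\norm{\bb x}\le(-1+\norm{\boldsymbol\Sigma})\norm{\bb x}+R,
\qquad \dot{\bb A}=\gamma(-\bb A+\varrho\,\bb x\wedge\bb x_\tau).
\]
This gives global existence, boundedness, $\ls{\bb x}\le R$, $\ls{\bb A}\le C$
and $\ls{\dot{\bb A}}\le C\gamma$. As $\bb Q\bb b=\bb 0$, we have
$\bb Q\dot{\bb x}=-\bb Q\bb x+\bb Q\bb W\bb x$, so
$\ls{\bb Q\bb x}\le R\ls{\bb Q\bb A}$. The inequality
\begin{equation}\label{wedge}
\norm{\bb Q(\bb x\wedge\bb y)}\le
\norm{\bb Q\bb x}\norm{\bb y}+\norm{\bb Q\bb y}\norm{\bb x}
\end{equation}
then gives $\ls{\bb Q\dot{\bb A}}\le C\gamma\ls{\bb Q\bb A}$.

For fixed $t$, the function $\bb y(s)=\bb x(s)-\bb x_{\bb A(t)}(s)$ solves
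\[
\frac{\dd\bb y}{\dd s}=-\bb y+\bb A(t)\bb y+(\bb W(s)-\bb A(t))\bb x(s).
\]
Put $\bb y_r(t)=\bb x(t-r)-\bb x_{\bb A(t)}(t-r)$ and
$\bb g_r(t)=(\bb W(t-r)-\bb A(t))\bb x(t-r)$. Both are bounded uniformly in
$0\le r\le t$. For fixed $r$,
\[
\ls{\bb g_r}\le Rr\ls{\dot{\bb A}},\qquad
\ls{\bb Q\bb g_r}\le Rr\ls{\bb Q\dot{\bb A}}.
\]
Variation of constants gives, as $t\to\infty$,
\begin{align*}
\norm{\bb y_r(t)}&\le\int_r^te^{r-s}\norm{\bb g_s(t)}\,\dd s+o(1),\\
\norm{\bb Q\bb y_r(t)}&\le\int_r^te^{r-s}\bigl(\norm{\bb Q\bb A(t)}
\norm{\bb y_s(t)}+\norm{\bb Q\bb g_s(t)}\bigr)\dd s+o(1).
\end{align*}
By the reverse Fatou lemma, $\ls{\bb y_r}\le R(1+r)\ls{\dot{\bb A}}$, and then
$\ls{\bb Q\bb y_r}\le C(1+r)\gamma\ls{\bb Q\bb A}$. By Eq.~(\ref{G}), the
remainder in Eq.~(\ref{sloweq}) is
\[
\bD=\varrho\bigl(\bb y_0\wedge\bb x_\tau+(\bb x-\bb y_0)\wedge\bb y_\tau\bigr).
\]
The remaining estimates follow from the cases $r=0,\tau$ and Eq.~(\ref{wedge}).
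\hfill$\blacksquare$

\subsection*{Appendix B: Proofs of the Convergence Results}

\subsubsection*{\textit{B1: Proof of Lemma B}}

Let $w=\frac12\langle\bb A,\bb J\rangle$. Since $\bb A$ is anti-symmetric and
$\bb Q\bb A\to\bb 0$, we have $\bb A-w\bb J\to\bb 0$. Lemma~\ref{slow} gives
$\bb Q\dot{\bb A}\to\bb 0$, so $\ls{\dot{\bb A}}=\sqrt2\,\ls{\dot w}$. Hence
\[
\dot w=\gamma(f(w)+r(t)),\qquad
\ls r\le C\ls{\dot w}\le C\gamma\bigl(\ls{f(w)}+\ls r\bigr).
\]
Let $I=[\liminf w,\limsup w]$ and $M=\ls{f(w)}=\max_I|f|$. For small $\gamma$ we
obtain $\ls r\le M/2$.

Suppose that $I$ is not a point. Then $M>0$, since $f$ has finitely many zeros,
and some interior point $w_0$ of $I$ has $|f(w_0)|>3M/4$. At all late times with
$w=w_0$, the derivative $\dot w$ has the sign of $f(w_0)$. But $w$ must cross
$w_0$ infinitely often in both directions, a contradiction.

Thus $w\to\lambda$ for some $\lambda$. If $f(\lambda)\ne0$, then $\dot w$
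eventually has a fixed sign and modulus at least $\gamma M/4$, which is
impossible. So $f(\lambda)=0$ and $\dot w\to0$. Lemma~\ref{slow} now gives
$\bb x-\bb x_{\lambda\bb J}\to\bb 0$. \hfill$\blacksquare$

\subsubsection*{\textit{B2: Proof of Theorem 2}}

Part (i) is a small-gain argument. Let $(\bb x^*,\bb W^*)$ be a memory state,
and put $\bb y=\bb x-\bb x^*$ and $\bb Y=\bb W-\bb W^*$. Then
\[
\dot{\bb y}=-\bb y+\bb W^*\bb y+\bb Y\bb x,\qquad
\dot{\bb Y}=-\gamma\bb Y
+\rho\bigl(\bb y\wedge\bb x_\tau+\bb x^*\wedge\bb y(t-\tau)\bigr).
\]
The operator norm of a wedge product is at most the product of the norms of its
factors. Therefore $\ls{\bb y}\le R\ls{\bb Y}_\op$ and
$\gamma\ls{\bb Y}_\op\le2\rho R\ls{\bb y}$. Both quantities are finite, so both
vanish when $2\rho R^2<\gamma$. Applying this to a second memory state gives
uniqueness.

For (ii), note that
\begin{equation}\label{Qx}
\bb Q\bb A\hat{\bb x}=(1+i\omega)\bb Q\hat{\bb x}.
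\end{equation}
Every real vector $\bb a$ satisfies
$|\bb a^\top\hat{\bb x}|=\max_t|\bb a^\top\bb x_{\bb A}(t)|\le R\norm{\bb a}$.
Applying this to the rows of $\bb Q\bb A$ and using Eq.~(\ref{G}), we get
\[
\langle\bb Q\bb A,\bb Q\bb G(\bb A)\rangle
=\kappa\omega\norm{\bb Q\hat{\bb x}}^2
=\frac\kappa{\lambda_c}\norm{\bb Q\bb A\hat{\bb x}}^2
\le\frac{K_+}{\lambda_c}\norm{\bb Q\bb A}^2,\qquad K_+=\max(K,0).
\]
Lemma~\ref{slow} yields
$(1-K_+/\lambda_c)\ls{\bb Q\bb A}^2\le C\gamma\ls{\bb Q\bb A}^2$. For small
$\gamma$ this forces $\bb Q\bb A\to\bb 0$, and Lemma~\ref{plane} applies.
\hfill$\blacksquare$

\subsubsection*{\textit{B3: The Lyapunov Function}}

Let the input be circular and let $k=K/K_c\in[0,1)$. Set
\[
\eps=\frac{\omega^2}{1+\omega^2},\qquad
\sigma=\frac1{\lambda_c}=\sqrt{\eps(1-\eps)},\qquad
\zeta=\eps-i\sigma,\qquad \bb e=\frac{\bb u-i\bb v}{\sqrt2R}.
\]
Then $|\zeta|^2=\re\zeta=\eps$, and $\bb e,\bar{\bb e}$ is an orthonormal basis
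of the complexification of $S$. The matrix $\bb H=\bb A/(i\lambda_c)$ is
Hermitian and purely imaginary, so $\bb H^\top=-\bb H$. In the time $\gamma t$,
Eq.~(\ref{sloweq}) without its remainder becomes
\begin{equation}\label{H}
\bb H'=-\bb H+\frac k\eps\bigl(\bb z\bb z^\dagger-\bar{\bb z}\bb z^\top\bigr),
\qquad(\zeta-\bb H)\bb z=-i\sigma\bb e.
\end{equation}
Define
\[
h=\bb e^\dagger\bb H\bb e,\qquad B=\norm{\bb Q\bb H\bb e}^2,\qquad
c^2=\tfrac12\norm{\bb Q\bb H\bb Q}^2,\qquad
V=B+c^2=\tfrac12\norm{\bb Q\bb H}^2.
\]
Let $\mathcal D$ be the set of such matrices with $\norm{\bb H}_\op\le1$ and
$V\le\frac14$. If $\eps\ge\frac12$, we also require $1+2h\ge(1-k)/2$.

\begin{lem}\label{lyap}
At every point of $\mathcal D$, the function
\[
\mathcal V=\begin{cases}
V/(1+2h)^2,&\eps\ge\frac12,\\[2pt]
\bigl(B+(1-2\eps)c^2\bigr)\exp\bigl(\frac23B+\frac23(2-h)^2\bigr),&\eps<\frac12
\end{cases}
\]
satisfies $\mathcal V'\le-\frac23(1-k)\mathcal V$ along Eq.~(\ref{H}).
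\end{lem}

\noindent\textit{Proof.} \textbf{Step 1: Identities.}
Write $\bb z=p\bb e-p_-\bar{\bb e}+\bb q$ with $\bb q=\bb Q\bb z$, and put
\[
E=\norm{\bb q}^2,\qquad m=|p_-|^2,\qquad D=\frac{|p|^2-m}\eps,\qquad
T=\frac{\bb q^\dagger\bb H\bb q}\eps.
\]
From Eq.~(\ref{H}) and $\bb Q\bb H\bb z=\zeta\bb q$ we obtain
\begin{equation}\label{der}
h'=-h+kD,\qquad \tfrac12V'=-V+kE,\qquad \tfrac12(c^2)'=-c^2+kT.
\end{equation}
Multiply the equation for $\bb z$ by $\bb z^\dagger$ and by $\bb z^\top$. Since
$\bb z^\top\bb H\bb z=0$ and $-i\sigma=\zeta(1-\bar\zeta)$, this gives
\[
\norm{\bb z}^2=\re p,\qquad \bb z^\dagger\bb H\bb z=\re(\zeta p),\qquad
\bb q^\top\bb q=-p_-(1-\bar\zeta-2p).
\]
In particular,
\begin{equation}\label{quarter}
E+m=\re p-|p|^2\le\tfrac14.
\end{equation}

Let $p_0=p-\bar\zeta$. As $|1-2\zeta|=1$ and $|1-3\bar\zeta|\ge1$,
\[
E+m=\re\bigl((1-2\zeta)p_0\bigr)-|p_0|^2\le|p_0|-|p_0|^2,\qquad
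|1-\bar\zeta-2p|\ge1-2|p_0|.
\]
The function $\psi(s)=s^2+s|1-\bar\zeta-2p|$ is strictly increasing for $s\ge0$.
Using $|\bb q^\top\bb q|\le E$, we find $\psi(|p_-|)\le E+m\le\psi(|p_0|)$.
Hence
\[
m\le|p_0|^2=|p|^2-2\,\bb z^\dagger\bb H\bb z+\eps.
\]
Moreover $\bar{\bb e}^\dagger\bb H\bb e=0$,
$\bar{\bb e}^\dagger\bb H\bar{\bb e}=-h$ and
$\bb q^\dagger\bb H(\bb z-\bb q)=\zeta E-\eps T$. Expanding the quadratic form
gives $\bb z^\dagger\bb H\bb z=\eps(hD+2E-T)$, and therefore
\begin{equation}\label{key}
\boxed{\;1+(1-2h)D\ge4E-2T.\;}
\end{equation}
Nothing in this step uses $\bb H\in\mathcal D$.

\medskip\noindent\textbf{Step 2: Two sufficient inequalities.}
Let $L=B+(1-h)^2=\norm{(\bb H-1)\bb e}^2$ and $F=D+\frac23(E+L)$. We shall prove
that, on $\mathcal D$,
\begin{align}
(1+2h)E&\le(1+2D)V&&\text{if }\eps\ge\tfrac12,\label{high}\\
E-2\eps T&\le BF\quad\text{and}\quad F\ge0&&\text{if }\eps<\tfrac12.\label{low}
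\end{align}
These imply the lemma. If $V=0$, then $\mathcal V=\mathcal V'=0$, so assume
$V>0$. For $\eps\ge\frac12$, Eqs.~(\ref{der}) and (\ref{high}) and $h\le1$ give
\[
\frac{\mathcal V'}{2\mathcal V}
=\frac{-1+k\bigl((1+2h)E/V-2D\bigr)}{1+2h}\le-\frac{1-k}3.
\]
For $\eps<\frac12$, Eq.~(\ref{der}) gives
\[
\frac{\mathcal V'}{2\mathcal V}=-\frac13-\frac23L
+k\left[\frac{E-2\eps T}{B+(1-2\eps)c^2}+\frac23(E-T)+\frac23(h-2)D\right].
\]
The first term in the bracket is at most $F$ by Eq.~(\ref{low}). The other two
add up to at most $\frac13-D-\frac23E$ by Eq.~(\ref{key}). So the bracket is at
most $\frac13+\frac23L$, as required.

\medskip\noindent\textbf{Step 3: Reduction to four dimensions.}
If $E=0$, the $\bar{\bb e}$-component of the equation for $\bb z$ gives $p_-=0$.
Then $D\ge0$ and $T=0$, so Eqs.~(\ref{high}) and (\ref{low}) hold. Assume $E>0$
from now on.

Add zero coordinates if $N<4$. Let $\bb P$ be the orthogonal projection onto a
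real four-dimensional space containing $S$, $\re\bb z$ and $\im\bb z$. Replacing
$\bb H$ by $\bb P\bb H\bb P$ leaves $\bb z,h,E,D,T$ unchanged and does not
increase $B$, $c^2$ or $\norm{\bb H}_\op$. The new matrix is therefore in
$\mathcal D$. It has $B>0$, since $B=0$ would force $\bb q=\bb 0$.

The left side of Eq.~(\ref{high}) is positive, and
$E-2\eps T\ge(1-2|c|)E\ge0$. Thus the inequality for $\bb P\bb H\bb P$ forces
$1+2D>0$, respectively $F\ge0$. The right sides can then only increase when we
return to $\bb H$. So we may assume $N=4$.

Choose an orthonormal basis $\bb f,\bar{\bb f}$ of the complexification of
$S^\perp$. Multiplying $\bb e$ and $\bb z$ by a common unit complex number
changes none of the real quantities above. After doing so and adjusting the
phase of $\bb f$, the matrix in the basis
$(\bb e,\bb f,\bar{\bb f},-\bar{\bb e})$ is
\[
\bb H=\begin{pmatrix}h&\alpha&\beta&0\\ \alpha&c&0&\beta\\
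\beta&0&-c&\alpha\\0&\beta&\alpha&-h\end{pmatrix},\qquad
\alpha,\beta,c\in\RR,\qquad B=\alpha^2+\beta^2,
\]
and $\bb z=(p,q_1,q_2,p_-)^\top$. Put
\[
d=\alpha^2-\beta^2,\qquad Z=\zeta+h,\qquad s_\pm=\beta q_1\pm\alpha q_2,\qquad
\delta=\frac{|q_1|^2-|q_2|^2}E.
\]
Then $T=c\delta E/\eps$ and $|s_\pm|^2\le BE$. The last three equations for
$\bb z$ are
\[
y_1:=(\zeta-c)q_1=\alpha p+\beta p_-,\qquad
y_2:=(\zeta+c)q_2=\beta p+\alpha p_-,\qquad s_+=Zp_-.
\]
Computing $\beta y_1-\alpha y_2$ in two ways gives
\begin{equation}\label{sminus}
\zeta s_-=(cZ-d)p_-.
\end{equation}
The second expressions for $y_1,y_2$ show that
\[
\eps BD=|y_1|^2+|y_2|^2-2\re\bigl(\bar p_-(\beta y_1+\alpha y_2)\bigr).
\]
The first expressions give $|y_1|^2+|y_2|^2=(\eps-2\eps c\delta+c^2)E$ and
$\beta y_1+\alpha y_2=\zeta Zp_--cs_-$. Also
$\re(\zeta Z)=\eps(2\eps-1+h)$, and Eq.~(\ref{sminus}) gives
$\re(\bar p_-s_-)=m(c(1+h)-d)$. Hence
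\begin{equation}\label{ident}
\boxed{\;BD=E\Bigl(1-2c\delta+\frac{c^2}\eps\Bigr)-2gaBE-Y,\;}
\end{equation}
where
\begin{gather*}
\varphi=|Z|^2=(1-\eps)h^2+\eps(1+h)^2,\qquad g=\frac{2\eps-1+h}\varphi,\\
a=\frac{|s_+|^2}{BE}=\frac{\varphi m}{BE}\in[0,1],\qquad
Y=\frac{2m}\eps\bigl(cd-c^2(1+h)\bigr).
\end{gather*}

\medskip\noindent\textbf{Step 4: The case $\eps<\frac12$.}
By Eq.~(\ref{sminus}),
\[
m\bigl(cd-c^2(1+h)\bigr)=-c\re(\zeta s_-\bar p_-)-(1-\eps)mc^2
\le|c|\sqrt{\eps BEm},
\]
so $Y\le c^2E/\eps+Bm$. Next, $2g\le\frac56$. Indeed,
$5\varphi-12(2\eps-1+h)$ is affine in $\eps$, and at $\eps=0$ and $\eps=\frac12$
it equals the positive quadratics $5h^2-12h+12$ and $5h^2-7h+\frac52$. Thus
Eq.~(\ref{ident}) gives
\[
E-2\eps T=E(1-2c\delta)\le B\bigl(D+\tfrac56E+m\bigr).
\]

We bound $E$ and $m$ in terms of $L$. We have
$(\zeta-\bb H)(\bb z-\bar\zeta\bb e)=\bar\zeta(\bb H-1)\bb e$ and
$\norm{(\zeta-\bb H)^{-1}}_\op\le1/\sigma$, so $E\le\eps L/\sigma^2\le2L$. If
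$h<0$, then $L\ge1$ and $m\le L/4$ by Eq.~(\ref{quarter}). If $h\ge0$, then
$h^2m\le\varphi m\le BE\le B(\frac14-m)$. The Cauchy--Schwarz inequality gives
$(h^2+B)(B+(1-h)^2)\ge B$, so again
\[
m\le\frac B{4(h^2+B)}\le\frac L4.
\]
Therefore $\frac56E+m\le\frac23E+\frac7{12}L\le\frac23(E+L)$, which proves
Eq.~(\ref{low}).

\medskip\noindent\textbf{Step 5: The case $\eps\ge\frac12$.}
Put $U=1+2h>0$, $y=1/(1+h)$ and $\theta=1/\eps-1\in(0,1]$. Since
$h^2+B=\norm{\bb H\bb e}^2\le1$, we have $2h\le2-B$, that is, $U\le3-B$.

Eq.~(\ref{key}) says that $1+2D\ge UD+4E-2T$. So Eq.~(\ref{high}) follows from
$U(E/V-D)+2T\le4E$. By Eq.~(\ref{ident}),
\[
\frac{E/V-D}E=\Lambda+2ga+\frac Y{BE},\qquad
\Lambda:=\frac1B\Bigl(2c\delta-\frac{c^2}\eps-\frac{c^2}V\Bigr).
\]
Completing the square and using $V=B+c^2$ and $\delta^2\le1$ gives
\begin{equation}\label{Lam}
\Lambda\le\delta^2-\frac{(c-\delta V)^2}{BV}-\theta\frac{c^2}B.
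\end{equation}
Since $\varphi-(1+h)(2\eps-1+h)=1-\eps$, we have $g\le y$. Also
$cd-c^2(1+h)\le B^2y/4$ and $\eps\varphi\ge1/(4y^2)$, so
$Y/(BE)\le2aB^2y^3$. Using $Uy=2-y$ and $y(2-y)\le1$, we get
\[
U\Bigl(2ga+\frac Y{BE}\Bigr)\le Ma,\qquad M:=4-2y(1-B^2).
\]
Here $M\le3$, because $2y\ge1/(1-B/4)$ and $B\le\frac14$. It remains to prove
\begin{equation}\label{final}
U\Lambda+\frac{2c\delta}\eps+Ma\le4.
\end{equation}
Exchanging $\bb f$ and $\bar{\bb f}$ changes the signs of $c,d,\delta$, so we
may assume $\delta\ge0$. There are three cases.

\smallskip\noindent\textit{(a) $h\le0$.}
Now $U\le1$ and $y\ge1$, so $M\le2+2B^2$. The expression
$U\Lambda+2c\delta/\eps$ is affine in $U$. It is enough to bound it by $2-2B^2$
when $U$ is replaced by $0$ and by $1$. First,
\[
\frac{2c\delta}\eps\le4|c|\le2\sqrt{1-4B}\le2-4B\le2-2B^2.
\]
Second, by Eq.~(\ref{Lam}),
\begin{align*}
\Lambda+\frac{2c\delta}\eps
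&\le\delta^2+\Bigl[2c\delta-\frac{(c-\delta V)^2}{BV}\Bigr]
+\theta\Bigl[2c\delta-\frac{c^2}B\Bigr]\\
&\le1+2V+BV+B\le\frac{29}{16}\le2-2B^2.
\end{align*}

\smallskip\noindent\textit{(b) $h>0$ and $c\notin(0,\delta/2)$.}
Then $c\delta\le2c^2$. As $B\le V\le\frac14$, the definition of $\Lambda$ gives
$\Lambda\le-4c^2/\eps$. Since $U\ge1$, we get $U\Lambda+2c\delta/\eps\le0$, and
Eq.~(\ref{final}) follows.

\smallskip\noindent\textit{(c) $h>0$, $\delta>0$ and $c=r\delta$ with
$0<r<\frac12$.}
We first show that $a$ and $\delta^2$ cannot both be large. By
Eq.~(\ref{sminus}), $s_-=\varpi s_+$, where
\[
\varpi=\frac{cZ-d}{\zeta Z},\qquad \re\varpi=c-gd.
\]
Computing $\re(s_-\bar s_+)$ in two ways gives
$\frac12E(B\delta-d)=aBE(c-gd)$, that is,
\[
d\,(1-2aBg)=B(\delta-2ac)>0.
\]
Since $0<g\le y<1$, it follows that $d>0$ and $\re\varpi\le c$.

Next, $2\beta q_1=(1+\varpi)s_+$ and $2\alpha q_2=(1-\varpi)s_+$, so
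\[
4B|q_1q_2|^2=|s_+|^2\bigl(|1+\varpi|^2|q_2|^2+|1-\varpi|^2|q_1|^2\bigr).
\]
Dividing by $BE^2$ gives
\[
1-\delta^2=a\bigl(1-\delta^2+|\delta-\varpi|^2\bigr)
\ge a\bigl(1-\delta^2+(1-r)^2\delta^2\bigr).
\]
Let $s=a+\delta^2\le2$. Since $a\delta^2\le s^2/4$, the last inequality gives
$s-1\le(1-(1-r)^2)s^2/4$. Equivalently, $1-s/2\ge(1-r)s/2$. Thus
\[
a+\delta^2\le\frac2{2-r}\le1+\frac23r.
\]
With Eq.~(\ref{Lam}) and $M\le3$, the left side of Eq.~(\ref{final}) is at most
$\delta^2\Gamma+(1-\delta^2)(3+2r)$, where
\begin{align*}
\Gamma&=U+\Bigl[4r-\frac{U(r-V)^2}{BV}\Bigr]
+\theta\Bigl[2r-\frac{Ur^2}B\Bigr]\\
&\le U+4V+\frac{4BV+B}U\le U+1+\frac{2B}U.
\end{align*}
The last expression is convex in $U$ and is at most $4$ at $U=1$ and at
$U=3-B$. So $\Gamma\le4$. As $3+2r\le4$, Eq.~(\ref{final}) holds in this case
too. \hfill$\blacksquare$

\subsubsection*{\textit{B4: Proof of Theorem 1(i)}}

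Let the input be obtained from the circular one by moving $\bb u$ and $\bb v$
within $S$ by at most $\eta$, where $0\le\eta\le R/4$. The moved vectors still
span $S$. If $K\le0$, the argument for Theorem~\ref{general}(ii) applies with
$K_+=0$, uniformly in $\eta$. So let $0<k<1$. Constants now depend only on
$\omega,\tau,\varrho,R$.

By Eqs.~(\ref{G}) and (\ref{Qx}), moving the input changes $\bb G(\bb A)$ by at
most $C\eta$ and $\bb Q\bb G(\bb A)$ by at most $C\eta\norm{\bb Q\bb A}$. Put
$\vartheta=\gamma+\eta$. By Lemma~\ref{slow}, $\bb H$ satisfies Eq.~(\ref{H})
for the circular input, with an added term $\bD_1$ such that
\[
\ls{\bD_1}\le C\vartheta,\qquad
\ls{\bb Q\bD_1}\le C\vartheta\ls{\bb Q\bb H}.
\]

We claim that $\bb H$ eventually stays in $\mathcal D$ if $\vartheta$ is small.
By Eqs.~(\ref{der}) and (\ref{quarter}), $\limsup V\le k/4+C\vartheta$. If
$\eps\ge\frac12$, then $D\ge-m/\eps\ge-\frac12$, so
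$\liminf(1+2h)\ge1-k-C\vartheta$.

For the operator norm, note that the spectrum of $\bb H$ is symmetric about
zero, so $\ell=\norm{\bb H}_\op$ is its largest eigenvalue. This is a Lipschitz
function of time. Almost everywhere $\ell'=\bb n^\dagger\bb H'\bb n$, where
$\bb n$ is a corresponding unit eigenvector. We have
\[
|\bb n^\dagger\bb z|^2\le\frac{\sigma^2}{|\zeta-\ell|^2},\qquad
|\zeta-\ell|^2=(1-\eps)\ell^2+\eps(1-\ell)^2\ge(1-\eps)\ell^2.
\]
Hence $\ell'\le-\ell+k/\ell^2+\norm{\bD_1}$ almost everywhere on $\{\ell>0\}$.
As $k<1$, this gives $\limsup\ell<1$ for small $\vartheta$. The claim follows.

On $\mathcal D$ we have
$C^{-1}\norm{\bb Q\bb H}^2\le\mathcal V\le C\norm{\bb Q\bb H}^2$. Since $B$ and
$c^2$ are quadratic forms in $\bb Q\bb H$, the contribution of $\bD_1$ to
$\mathcal V'$ has modulus at most
\[
C\bigl(\norm{\bb Q\bb H}\norm{\bb Q\bD_1}+\norm{\bb Q\bb H}^2\norm{\bD_1}\bigr).
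\]
Lemma~\ref{lyap} therefore gives
$\frac23(1-k)\ls{\mathcal V}\le C\vartheta\ls{\mathcal V}$. For small
$\vartheta$ this forces $\mathcal V\to0$, and so $\bb Q\bb A\to\bb 0$.
Lemma~\ref{plane} completes the proof. None of the smallness conditions involves
$N$ or the initial data. \hfill$\blacksquare$

\subsection*{Appendix C: Instability above the Threshold}

We prove Theorem~\ref{main}(ii). Here $K>K_c$, so $\sin\omega\tau>0$. For
$\re\mu>-\gamma$ and $\phi>0$, define
\begin{align*}
\Psi(\mu,\phi)&=\frac\gamma{\sin\omega\tau}\int_0^\infty e^{-(\gamma+\mu)s}
\bigl(\cos\phi(s+\tau)-e^{-\mu\tau}\cos\phi s\bigr)\dd s\\
&=\frac\gamma{2\sin\omega\tau}\sum_\pm
\frac{e^{\pm i\phi\tau}-e^{-\mu\tau}}{\gamma+\mu\mp i\phi}.
\end{align*}
For $\re\chi>-1$, the function $\Psi(i\phi+\gamma\chi,\phi)$ extends
analytically in $(\gamma,\chi,\phi)$ to $\gamma=0$. Its value at $\gamma=0$ and
$\phi=\omega$ is $i/(1+\chi)$.

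\subsubsection*{\textit{C1: A Growing Mode Perpendicular to the Memory Plane}}

The left side of Eq.~(\ref{cubic}) equals $K_c$ at $\lambda_c$, so the largest
root satisfies $\lambda>\lambda_c$. The corresponding activity $\bb x^*$ moves
uniformly on a circle, with $\norm{\bb x^*}^2=\lambda/\kappa$. Take a unit
vector $\bb n\perp S$. For perturbations $\delta\bb x=q(t)\bb n$ and
$\delta\bb W=\bb n\wedge\bb a(t)$ with $\bb a\in S$, the linearization of
Eq.~(\ref{system}) reduces to
\[
\dot q=-q+\bb a^\top\bb x^*,\qquad
\dot{\bb a}=-\gamma\bb a+\rho\,(q\,\bb x^*_\tau-q_\tau\bb x^*).
\]
The complex-valued pair
\[
q=e^{\mu t},\qquad
\bb a(t)=\rho\int_0^\infty e^{-\gamma s}
(q\,\bb x^*_\tau-q_\tau\bb x^*)(t-s)\,\dd s
\]
solves this system if $1+\mu=\lambda\Psi(\mu,\omega)$. Put
$\mu=i\omega+\gamma\chi$. At $\gamma=0$ the condition becomes
$1+i\omega=i\lambda/(1+\chi)$. This has a simple root with
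\[
\re\chi=\frac\lambda{\lambda_c}-1>0.
\]
By the implicit function theorem, there is a root with $\re\mu>0$ for all small
$\gamma>0$. The real part of the pair above is then an exponentially growing
solution of the linearization. \hfill$\blacksquare$

\subsubsection*{\textit{C2: An Exact Solution That Never Settles}}

Let $N\ge4$ and choose a plane $S'\perp S$. Identify each of $S$ and $S'$
isometrically with $\CC$, so that $\bb b=(Re^{i\omega t},0)$. We seek a solution
\[
\bb x(t)=(a_1e^{i\omega t},a_2e^{i\nu t}),\qquad
\bb W(t)=\rho\int_0^\infty e^{-\gamma s}(\bb x\wedge\bb x_\tau)(t-s)\,\dd s.
\]
The equation for $\bb W$ holds by construction. With $P_j=\kappa|a_j|^2$ we have
\[
\kappa\,\bb x(t)^\top\bb x(t-s)=P_1\cos\omega s+P_2\cos\nu s.
\]
Consequently $\bb W(t)\bb x(t)$ is obtained by multiplying the component of
$\bb x(t)$ with frequency $\phi\in\{\omega,\nu\}$ by
$\mathcal M(\phi)=P_1\Psi(i\phi,\omega)+P_2\Psi(i\phi,\nu)$. The equation for
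$\bb x$ therefore holds, for a suitable phase of $a_1$, if
\begin{equation}\label{wave}
1+i\nu=\mathcal M(\nu),\qquad P_1\,|1+i\omega-\mathcal M(\omega)|^2=K.
\end{equation}

Put $\nu=\omega+\gamma\Omega$ and $P_2=\omega-r$ with $0<r\le\omega$. At
$\gamma=0$, the first equation is $1+ir=iP_1/(1+i\Omega)$. Its solution is
$\Omega=1/r$, $P_1=r+1/r$, and its real Jacobian in $(P_1,\Omega)$ is
nonsingular there. The left side of the second equation is then
\[
P_1\Bigl|1+i\omega-iP_1-\frac{iP_2}{1-i\Omega}\Bigr|^2
=\frac{(\omega r-1)^2+4r^2}{r^3}.
\]
This equals $K_c$ at $r=\omega$ and tends to infinity as $r\to0$. Choose
$r_0\in(0,\omega)$ at which it exceeds $K$.

For small $\gamma$, the implicit function theorem solves the first equation in
(\ref{wave}) for positive $P_1$ and $\Omega$, continuously in $\gamma$ and
$r\in[r_0,\omega]$. The intermediate value theorem then gives
$r\in(r_0,\omega)$ that solves the second equation. For this solution, the
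distance from $\bb x(t)$ to $S$ is the constant $\sqrt{P_2/\kappa}>0$.

Finally, suppose that $\bb W(t)$ had a limit $\bb A$. It would be
anti-symmetric, and $\bb x(t)-\bb x_{\bb A}(t)$ would tend to zero. This is
impossible, since $\bb x_{\bb A}$ contains only the frequency $\omega$, while
$a_2\ne0$ and $\nu>\omega$. \hfill$\blacksquare$

\end{document}
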